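# Constructing Fault-Tolerant Basis Path Sets by Chaining Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** A basis path set describes a ReLU network up to rescaling, but the description can fail once a single weight is zero. We extend the *Basis Path Set Searching* problem to pruned networks. The task is to find one set of paths, fixed in advance, that contains a basis path set of every network obtained by removing at most $k$ edges or nodes. Algorithm FTCC solves this problem on every acyclic network, in polynomial time for fixed $k$. If the network has depth $L$ and its paths span a space of dimension $d$, the output has $O_k(d\min(d,L)^{\lfloor k/2\rfloor})$ paths. Fully connected networks with edge-skipping show that this order is optimal for all $d$ and $L$. General fault-tolerance bounds give the exponent $k$. We halve it by means of a chain of nested minimum cuts and a parity argument along the chain.

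# 1 Introduction

The value of a path in a ReLU network is the product of its weights, and it is unchanged when hidden nodes are rescaled. Meng et al. [3] used this invariance in the $\mathcal G$-SGD algorithm, which trains the values of a set of basis paths. Zhu et al. studied the search for such a set as a graph problem, first under a restriction on skip edges [2]. Zhu, Meng, Chen, Wang and Ma [1] then removed the restriction. Their main result states that Algorithm DEAH finds a basis path set of any fully connected network with edge-skipping, with a time bound cubic in the size of the largest substructure basis.

The intact network is now well understood. In any acyclic network with $m$ edges and $H$ hidden nodes, the paths span a space of dimension $d=m-H$ [4,5]. A basis can be listed in time $O(m+dL)$ by a spanning-tree construction of the kind used in program testing [6,7] and in the skeleton method of [3].

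A basis determines the other path values through division, however, and so it needs nonzero weights. Take one hidden node with incoming weights $w_1,w_2$ and outgoing weights $w_3,w_4$. The basis values $w_1w_3,w_1w_4,w_2w_3$ say nothing about $w_2w_4$ once $w_1$ is pruned. We ask how many paths must be kept so that a basis remains after any $k$ edges or nodes are removed.

The closest earlier work comes from three directions.

- In network tomography, Tati et al. [8] choose paths under a budget to maximize the expected rank after random failures.
- For fault-tolerant matroid bases [9,10], a failure removes one vector. Here a failure removes every path through an edge or node.
- For fault-tolerant connectivity, it is well known that two paths suffice against one failure (see [11]). Against $k$ failures, Bollobás's set-pair inequality [12] gives $O_k(L^k)$ paths. Replacement path coverings [13–15] also have exponent $k$ in $L$, and for these coverings that exponent is necessary [14].

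Inserted into our reduction in Section 3.2, the set-pair bound solves our problem with $O_k(dL^k)$ paths. We know of no better earlier bound in terms of $d$ and $L$. This paper shows that the correct exponent is $\lfloor k/2\rfloor$.

The contributions are as follows. (i) Algorithm FTCC extends the result of [1], which is the case $k=0$ for fully connected networks, to every $k$ and every acyclic network (Theorems 1 and 3). (ii) The worst-case number of paths is determined up to a factor depending only on $k$ (Theorem 2). (iii) In fully connected networks, the depth can be replaced by the number of layers of width at most $k$, so wide networks need only $O_k(d)$ paths (Theorem 4). The case $k=0$ is included for completeness and is not claimed as new.

# 2 Preliminary

A *network* is a finite nonempty directed acyclic graph $G=(V,E)$ without isolated nodes. Parallel edges are allowed. Its sources are the inputs, its sinks are the outputs, and its other $H$ nodes are hidden. The depth $L$ is the largest number of edges on a path. Put $m=|E|$ and

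$$d=m-H=\sum_{u\text{ input}}\deg^+(u)+\sum_{u\text{ hidden}}(\deg^+(u)-1).\tag{1}$$

A network is *fully connected* if its nodes form layers $O^0,\dots,O^L$, with inputs $O^0$ and outputs $O^L$, and any two layers are joined by all forward edges or by none.

Let $P$ be the set of input–output paths. In sums, a path stands for its 0–1 edge vector. Juxtaposition denotes concatenation of paths or of sets of paths.

**Definition 1** (basis path set) [1,2] A path is *represented* by a path set $B$ if it is an integer combination of members of $B$. Equivalently, it is reached by path additions followed by path removals. The set $B$ is *independent* if no member is represented by the others. A *basis path set* of $Q\subseteq P$ is an independent subset of $Q$ that represents every path of $Q$.

**Definition 2** (fault set) A *fault set* is a set $F\subseteq V\cup E$. A path *survives* if it contains no element of $F$. The surviving members of $P$ form the set $P_F$. A node or edge is *live* if it lies on a path of $P_F$.

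**Definition 3** ($k$-tolerant set) A set $S\subseteq P$ is *$k$-tolerant* if it contains a basis path set of $P_F$ for every $F$ with $|F|\le k$.

It is equivalent to require that $S\cap P_F$ represent every path of $P_F$, because an inclusion-minimal representing subset is independent. In particular, $S$ also contains a maximal linearly independent subset of $P_F$, which is the notion of basis in [3]. For $k\ge1$ we do not assert that one subset is a basis in both senses.

**Definition 4** (survivor set) Let $Q$ be a set of paths. A subset $R\subseteq Q$ *serves* $F$ if $R$ contains a surviving path or $Q$ contains none. It is an *$r$-survivor set* of $Q$ if it serves every $F$ with $|F|\le r$.

This is the usual notion of a representative family. Only faults that lie on some path of $Q$ need to be counted.

**Definition 5** (graded graph) A directed graph is *graded* if each node $v$ has a level $\mathrm{lv}(v)\in\{0,\dots,\Lambda\}$ and each edge raises the level by one. The level of an edge is the level of its head. We write $D(x,y)$ for the union of all $x$–$y$ paths.

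# 3 Problem Statement

## 3.1 *Fault-Tolerant Basis Path Set Searching* Problem

Given a network $G$ and an integer $k\ge0$, the problem is to find a small $k$-tolerant set. Let $N_k(d,L)$ be the least number such that every network with parameters $d$ and $L$ has a $k$-tolerant set of at most that size. Throughout,

$$h=\lfloor k/2\rfloor,\qquad \mu=\min(d,L).$$

## 3.2 From Surviving Paths to Surviving Bases

Let $E^*$ be the set of edges whose tail is an input or has out-degree at least two. By (1), $|E^*|\le2d$.

**Claim 1** For each $(u,v)\in E^*$ and $0\le i\le k$, let $A_i(u)$ be an $i$-survivor set of the paths from the inputs to $u$. Let $B_i(v)$ be an $i$-survivor set of the paths from $v$ to the outputs. One-node paths are allowed. Then the following set is $k$-tolerant:

$$S=\bigcup_{e=(u,v)\in E^*}\ \bigcup_{i=0}^kA_i(u)\,e\,B_{k-i}(v).\tag{2}$$

**Proof:** Fix $F$ with $|F|\le k$, and let $M$ be the integer span of $S\cap P_F$.

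Let $u$ be a live tail of an edge of $E^*$, and let $i(u)$ be the number of faults lying on input–$u$ paths. Choose a surviving $\alpha_u\in A_{i(u)}(u)$. Let $e=(u,v)\in E^*$ be live. By acyclicity, none of these $i(u)$ faults lies on a $v$–output path. Hence there is a surviving $\beta_e\in B_{k-i(u)}(v)$, and $\alpha_ue\beta_e\in M$.

We show that any two surviving paths from a live node $u$ to the outputs differ by an element of $M$. Use induction in reverse topological order, the case of an output being trivial. Write the two paths as $eq$ and $e'q'$, where the edges $e,e'$ are live. If $e=e'$, apply the induction hypothesis at their head. Otherwise $e,e'\in E^*$, and

$$eq-e'q'=(\alpha_ue\beta_e-\alpha_ue'\beta_{e'})+(q-\beta_e)-(q'-\beta_{e'})\in M.$$

Finally, let $p=eq\in P_F$. The tail of $e$ is an input, so $e\in E^*$ and $e\beta_e\in M$. Therefore $p=e\beta_e+(q-\beta_e)\in M$. ∎

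## 3.3 Paths Forced by Pairs of Faults

Two faults can force the use of any one of many skip edges. This gives the lower bound.

**Claim 2** For all $d,L\ge1$ there is a fully connected network with these parameters in which every $k$-tolerant set has at least $\frac d2\left(\frac{\mu}{4h}\right)^h$ paths. The last factor is read as 1 when $h=0$.

**Proof:** If $h=0$ or $\mu<4h$, take a path with $L-1$ edges and join its end to $d$ outputs. All $d$ paths are needed, which is enough.

Otherwise put $n=\lfloor\mu/(2h)\rfloor$, so that $n\ge2$ and $n\ge\mu/(4h)$. A *ladder* consists of the spine

$$x_1\to\cdots\to x_n\to y_1\to\cdots\to y_n$$

and the skip edges $(x_j,y_j)$ for $1\le j\le n$. Remove the spine edge leaving $x_i$ and the spine edge entering $y_i$. The first removal forces an $x_1$–$y_n$ path to use a skip edge $(x_j,y_j)$ with $j\le i$. The second forces $j\ge i$. So exactly one path survives, and it uses $(x_i,y_i)$.

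Put $h$ ladders in series. Their spine has $h(2n-1)\le L-1$ edges. Prolong it to $L-1$ edges and join its end to $d-hn\ge d/2$ outputs. The result is a fully connected network of depth $L$ with $m-H=d$.

Choose one skip edge in each ladder and one output. After the corresponding $2h\le k$ removals, exactly one surviving path reaches that output. It is the only surviving path that contains its last edge, so it belongs to every $k$-tolerant set. There are $(d-hn)n^h$ such paths. ∎

## 3.4 The Cut Chain

Fix $r\ge2$ and distinct nodes $x,y$ of a graded graph, with $y$ reachable from $x$. We work inside $D(x,y)$, whose edge levels run from $\mathrm{lo}=\mathrm{lv}(x)+1$ to $\mathrm{hi}=\mathrm{lv}(y)$.

**Definition 6** (window cut) Let $\mathrm{lo}\le a\le b\le\mathrm{hi}$. A node set $X$ is *$[a,b]$-admissible* if it contains every node of level less than $a$ and no node of level at least $b$. Let $\delta(X)$ be the set of edges leaving $X$. These edges have levels in $[a,b]$. Let $\lambda(a,b)$ be the minimum of $|\delta(X)|$ over all admissible $X$.

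**Definition 7** (cut chain) For $\mathrm{lo}\le a\le\mathrm{hi}$, let $b(a)$ be the least $b\in[a,\mathrm{hi}]$ with $\lambda(a,b)\le r$. Put $b(a)=\mathrm{hi}+1$ if there is none. If $b(a)\le\mathrm{hi}$, let $X_a$ be an $[a,b(a)]$-admissible set that minimizes $|\delta(X)|$ and, subject to this, $|X|$. The sets $Z_a=\delta(X_a)$ form the *cut chain*. For a level $c$, let $a(c)$ be the largest $a$ with $b(a)\le c$, or $\mathrm{lo}-1$ if there is none.

Lemma 1 (in Appendix B) shows that the sets $X_a$ are nested. When $b(a)>a$, it also supplies a set $W_a$ of at most $r+1$ paths that serves any $r$ edge faults with levels in $[a,b(a)-1]$. Wherever $Z_a$ or $W_a$ has not been defined, it is empty.

# 4 Fault-Tolerant Algorithm Based on the Cut Chain (FTCC)

By Claim 1 it remains to build small survivor sets. Suppose that $r$ faults have levels $\tau_1\le\dots\le\tau_r$. If the window $[\tau_1,\tau_r]$ contains no small cut, some $W_a$ has a surviving path. Otherwise every surviving path crosses a small cut inside the window, and the crossing edge splits the problem into two problems with fewer faults.

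Trying every position in the chain costs a factor $\Lambda$, and we can afford this only once for every two faults. Knowing either $\tau_1$ or $\tau_r$ locates a suitable cut. This knowledge is reused in the subproblem that inherits the corresponding fault. For odd $r$ it can happen that neither end gives a cheap enough split. In that case two consecutive cuts divide the faults into three groups of odd size, which saves the required factor.

The subroutine builds three sets of $x$–$y$ paths. The set $R_r$ is meant for any $r$ edge faults. The sets $\mathrm{Low}_r$ and $\mathrm{High}_r$ are meant for faults whose lowest or highest level is given.

**Subroutine Survive**

*% Base cases.*

If there is no $x$–$y$ path, all three sets are empty. If $x=y$, they consist of the one-node path. Otherwise $R_0(x,y)$ consists of any one path. For $r=1$, all three sets consist of two paths, possibly equal, whose common edges lie on every $x$–$y$ path.

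*% Recursion for $r\ge2$.*

Compute the cut chain of $D(x,y)$ for this $r$. Write $z=(u,v)$ and $z'=(u',v')$. For $1\le i\le r-1$, abbreviate

$$\Phi_i(a)=\bigcup_{z\in Z_a}\mathrm{Low}_i(x,u;a)\;z\;R_{r-i}(v,y),$$

$$\Psi_i(c)=\bigcup_{z\in Z_{a(c)}}R_i(x,u)\;z\;\mathrm{High}_{r-i}(v,y;c),$$

$$\Theta(a)=\bigcup_{z\in Z_a,\ z'\in Z_{a+1}}\ \bigcup_{\substack{i+j+l=r\\ i,j,l\ge1\text{ odd}}}R_i(x,u)\;z\;R_j(v,u')\;z'\;R_l(v',y).$$

Return whichever of the following sets is requested, evaluating only the terms it contains:

$$\mathrm{Low}_r(x,y;a)=R_{r-1}(x,y)\cup W_a\cup\bigcup_i\Phi_i(a),\tag{3}$$

$$\mathrm{High}_r(x,y;c)=R_{r-1}(x,y)\cup W_{a(c)+1}\cup\bigcup_i\Psi_i(c),\tag{4}$$

$$R_r(x,y)=\bigcup_{a=\mathrm{lo}}^{\mathrm{hi}}\mathrm{Low}_r(x,y;a)\qquad(r\text{ even}),\tag{5}$$

$$R_r(x,y)=R_{r-1}(x,y)\cup\bigcup_{c=\mathrm{lo}}^{\mathrm{hi}}\Big(W_c\cup\bigcup_{i\text{ even}}\Phi_i(c)\cup\bigcup_{i\text{ odd}}\Psi_i(c)\cup\Theta(c)\Big)\qquad(r\text{ odd}).\tag{6}$$

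**Algorithm FTCC**

**Input:** A network $G$ and an integer $k\ge0$.
**Output:** A path set $S\subseteq P$.

If $k=0$, return the spanning-tree basis of Appendix A.

**Step 1.** Suppress the hidden nodes whose in-degree and out-degree are both one. Convert the resulting network to the graded graph $\Gamma$ of Appendix A. This graph has a source $s$, a sink $t$, and nodes $v^-,v^+$ for each node $v$.

**Step 2.** For each $(u,v)\in E^*$ of the suppressed network and each $0\le i\le k$, call Survive to obtain $A_i(u)=R_i(s,u^+)$ and $B_i(v)=R_i(v^-,t)$.

**Step 3.** Form the set (2) and return its members as paths of $G$. ∎

**Theorem 1** For every network $G$ and every $k\ge0$, the output $S$ of Algorithm FTCC contains a basis path set of $P_F$ for every set $F$ of at most $k$ edges and nodes.

**Proof:** Appendix A proves the case $k=0$. It also shows that suppression preserves the problem, and that each edge or node fault becomes one edge fault of $\Gamma$. By Lemma 2 (in Appendix B), the sets $A_i(u)$ and $B_i(v)$ are $i$-survivor sets. Claim 1 now applies. ∎

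**Theorem 2** The output satisfies $|S|\le2\cdot40^k(k+1)!\,d\mu^h$. For every fixed $k$, uniformly in $d,L\ge1$,

$$N_k(d,L)=\Theta_k\big(d\cdot\min(d,L)^{\lfloor k/2\rfloor}\big).$$

The lower bound already holds for fully connected networks.

**Proof:** For $k=0$ the output has $d$ paths. For $k\ge1$, Lemma 3 (in Appendix C) gives $|R_i|\le20^i\,i!\,\Lambda^{\lfloor i/2\rfloor}$, and Appendix A gives $\Lambda\le4\mu$. Since $\lfloor i/2\rfloor+\lfloor(k-i)/2\rfloor\le h$,

$$|S|\le2d\sum_{i=0}^k20^k\,i!\,(k-i)!\,\Lambda^h\le2\cdot20^k(k+1)!\,d\Lambda^h.\tag{7}$$

Now use $4^h\le2^k$. The lower bound is Claim 2. ∎

**Theorem 3** Algorithm FTCC is deterministic. It runs in time $O(m+dL)$ for $k=0$, and in time $(k+2)^{O(k)}\,dm\mu^{h+2}$ for $k\ge1$.

**Proof:** The case $k=0$ is in Appendix A. Let $k\ge1$. Step 1 takes time $O(m\mu)$ and produces a graph with $O(m\mu)$ edges. Step 2 makes $O(kd)$ calls. By Lemma 3, each takes time $(k+2)^{O(k)}m\mu^{h+2}$. Step 3 writes at most the number of paths in (7), each with at most $m$ edges. ∎

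The hidden layers in Claim 2 have width one. The next theorem shows that, in fully connected networks, only narrow layers cause the growth with depth.

**Theorem 4** Let $G$ be fully connected, with arbitrary edge-skipping, and let $\nu$ be the number of hidden layers with at most $k$ nodes. Then $G$ has a $k$-tolerant set of size at most

$$2\cdot20^k(k+1)^2(k+1)!\;d\,(2\nu+3)^h.$$

**Proof:** We construct smaller sets $A_i(u)$. The sets $B_i(v)$ are obtained by reversing all edges. For an input $u$, take the one-node path.

Otherwise call a node *wide* if it lies in a hidden layer that precedes the layer of $u$ and has more than $k$ nodes. Form a graph $G_u$ on $u$ and the non-wide nodes of earlier layers, keeping the edges of $G$ between them. Add a *virtual* edge $(x,y)$ whenever $G$ has an $x$–$y$ path whose interior is nonempty and entirely wide, and fix one such path. Discard everything that lies on no input–$u$ path.

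The network $G_u$ has depth at most $\nu+1$. Apply Lemmas 2 and 3 to its graded graph. This gives an $i$-survivor set $R$ of its input–$u$ paths with $|R|\le20^i\,i!\,(2\nu+3)^{\lfloor i/2\rfloor}$.

For $1\le c\le k+1$, the *$c$-th expansion* of a path of $G_u$ replaces each virtual edge by its fixed path, with every interior node moved to the $c$-th node of its layer. By full connectivity, this is a path of $G$. Let $A_i(u)$ consist of all expansions of members of $R$.

Suppose that $|F|\le i\le k$ and some input–$u$ path survives. Replacing its wide stretches by virtual edges, which are never faulty, gives a surviving path of $G_u$. So some member of $R$ survives. Its $k+1$ expansions add pairwise disjoint sets of nodes and edges, so one expansion survives. Thus $A_i(u)$ is an $i$-survivor set of size at most $(k+1)|R|$. Claim 1 and the sum in (7) finish the proof. ∎

We now return to the weights. Write $\pi_p(w)=\prod_{e\in p}w_e$. Call $w\in\mathbb R^E$ *$k$-pruned* if, for some $F$ with $|F|\le k$, it vanishes exactly on the edges that belong to $F$ or meet a node of $F$.

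**Corollary 1** Let $S$ be $k$-tolerant. If two $k$-pruned weight vectors give equal values to all paths of $S$, they give equal values to all paths of $P$. In the worst case, any set with this property has $\Omega_k(d\mu^h)$ paths.

**Proof:** Let $w,w'$ have fault sets $F,F'$. A path survives exactly when its value is nonzero, so $S\cap P_F=S\cap P_{F'}$. A path $p\in P_F\cup P_{F'}$ is an integer combination $\sum c_qq$ of this common set. Hence its value is $\prod\pi_q^{c_q}$ under both vectors. Every other path has value zero under both.

For the lower bound, take any path counted in Claim 2 together with its fault set. Doubling the weight of its last edge changes its value and no other path value. So the path must be in the set. ∎

In particular, the pruned edges and nodes need not be known. The values on $S$ alone determine all path values, including their signs.

# 5 Conclusion

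One set of $O_k(d\min(d,L)^{\lfloor k/2\rfloor})$ paths contains a basis path set for every removal of at most $k$ edges or nodes from an acyclic network. Algorithm FTCC finds such a set in polynomial time for fixed $k$, and the order cannot be improved. Thus one fault costs a constant factor, while two or three faults cost a factor of order $\min(d,L)$ in the worst case. Our upper and lower bounds differ by a factor $(k+2)^{O(k)}$, and we leave the sharp dependence on $k$ open.

# Appendix A

This appendix collects three standard constructions.

**The spanning-tree basis.** At each hidden node, mark one outgoing edge. Let $\beta_v$ be the path that follows marked edges from $v$ to an output. At each non-input node, also fix one incoming edge. Following these backwards gives a path $\alpha_u$ from an input to $u$. For each of the $d$ unmarked edges $e=(u,v)$, put $p_e=\alpha_ue\beta_v$. Listing these paths takes time $O(m+dL)$.

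The edge $e$ is the last unmarked edge of $p_e$. Order the unmarked edges topologically by their tails. The restrictions of the $p_e$ to the unmarked edges then form a triangular matrix with unit diagonal. So the $p_e$ are linearly independent, and any $p\in P$ agrees on the unmarked edges with an integer combination of them.

The difference is supported on marked edges and obeys flow conservation at hidden nodes. If it were nonzero, conservation would fail at the first hidden node whose marked edge carries a nonzero value. Hence the $p_e$ form a basis in both senses of Section 2.

**Suppression.** Repeatedly replace a hidden node of in-degree and out-degree one, together with its two edges, by a single edge. This preserves $d$, the paths, and all linear relations between paths. A fault on a replaced element acts as a fault on the new edge. So a $k$-tolerant set of the new network gives one of $G$.

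By (1) and its mirror image, at most $d-1$ hidden nodes have out-degree at least two, and at most $d-1$ have in-degree at least two. The new depth is therefore $L'\le\min(L,2d-1)$.

**Grading.** Given a network of depth $L'$, replace each node $v$ by an edge $(v^-,v^+)$ and each edge $(u,v)$ by $(u^+,v^-)$. Merge the nodes $v^-$ of all inputs into $s$, and the nodes $v^+$ of all outputs into $t$. Let the level of a node be the length of a longest path to it from $s$. Subdivide edges until every edge raises the level by one.

The resulting graph $\Gamma$ has $\Lambda=2L'+1$ edge levels and $O(m\Lambda)$ edges. After suppression, $\Lambda\le4\mu$. A faulty node or edge of the network corresponds to the first piece of its edge in $\Gamma$. Input–output paths correspond to $s$–$t$ paths. For an edge $(u,v)$, input–$u$ paths correspond to $s$–$u^+$ paths, and $v$–output paths correspond to $v^-$–$t$ paths. These bijections preserve survival.

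# Appendix B

We use the integral max-flow min-cut theorem and the inequality

$$|\delta(X\cap Y)|+|\delta(X\cup Y)|\le|\delta(X)|+|\delta(Y)|.\tag{8}$$

The nesting argument in part (a) below is the standard one for parametric minimum cuts [16].

**Lemma 1** In the setting of Section 3.4, the following hold.

(a) The function $b(a)$ is nondecreasing. If $b(a+1)\le\mathrm{hi}$, then $X_a\subseteq X_{a+1}$.

(b) If $b(a)\le\mathrm{hi}$, then $|Z_a|\le r$ and every $x$–$y$ path $p$ has a first edge $z_a(p)$ in $Z_a$. The level of this edge lies in $[a,b(a)]$ and is nondecreasing in $a$.

(c) If $b(a)>a$, there is a set $W_a$ of at most $r+1$ paths from $x$ to $y$ such that any $r$ edges with levels in $[a,b(a)-1]$ are all avoided by one of them.

(d) All $b(a)$, $Z_a$ and $W_a$ can be computed in time $O(r\Lambda|E(D(x,y))|)$.

**Proof:** (a) There is nothing to prove if $b(a+1)=\mathrm{hi}+1$. Otherwise, every $[a+1,b]$-admissible set is $[a,b]$-admissible, so $b(a)\le b(a+1)$. Consequently $X_a\cap X_{a+1}$ is $[a,b(a)]$-admissible, and $X_a\cup X_{a+1}$ is $[a+1,b(a+1)]$-admissible. By optimality of $X_{a+1}$ and (8), we get $|\delta(X_a\cap X_{a+1})|\le|\delta(X_a)|$. The minimality of $|X_a|$ gives $X_a\subseteq X_{a+1}$.

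(b) We have $|Z_a|=\lambda(a,b(a))\le r$. Since $x\in X_a$ and $y\notin X_a$, the edge $z_a(p)$ exists, and Definition 6 gives the range of its level. All nodes of $p$ up to its tail lie in $X_a\subseteq X_{a+1}$. So $z_{a+1}(p)$, when defined, cannot come earlier.

(c) For a window $[a,b]$, give capacity 1 to the edges with levels in the window and capacity $r+1$ to the others. Let $X$ be the source side of an $x$–$y$ cut of capacity at most $r$. Only window edges leave $X$. Every node of level less than $a$ is reached from $x$ without using window edges, so it lies in $X$. Every node of level at least $b$ reaches $y$ without using window edges, so it lies outside $X$. Thus $X$ is admissible.

For $b=b(a)-1$ we have $\lambda(a,b)>r$, so there is no such cut. Hence there is an integral flow of value $r+1$. Decompose it into $r+1$ paths, which form $W_a$. Each window edge lies on at most one of them.

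(d) With these capacities, at most $r+1$ augmenting-path searches decide whether $\lambda(a,b)\le r$. If so, the nodes reachable from $x$ in the final residual graph form the smallest optimal admissible set. If not, the flow gives $r+1$ paths as in (c). By monotonicity of $b(a)$, one sweep over $O(\Lambda)$ windows finds all the required objects. ∎

**Lemma 2** Let $F$ be a set of at most $r$ edges of $D(x,y)$. With respect to the set of all $x$–$y$ paths:

(a) $R_r(x,y)$ serves $F$;

(b) for $r\ge1$, $\mathrm{Low}_r(x,y;a)$ serves $F$ if $|F|<r$ or the lowest level in $F$ is $a$;

(c) for $r\ge1$, $\mathrm{High}_r(x,y;c)$ serves $F$ if $|F|<r$ or the highest level in $F$ is $c$.

**Proof:** We use induction on $r$. We may assume that $x\ne y$ and that some $x$–$y$ path $p$ survives.

*Basis step.* The case $r=0$ is clear. For $r=1$, give capacity 2 to the edges that lie on every $x$–$y$ path and capacity 1 to the rest. Every cut has capacity at least 2, so an integral flow of value 2 gives the two paths required by the subroutine. An edge avoided by $p$ has capacity 1 and lies on at most one of them.

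*Induction step.* Let $r\ge2$. All three sets contain $R_{r-1}(x,y)$, which settles the case $|F|<r$. So let $F=\{f_1,\dots,f_r\}$ have levels $\tau_1\le\dots\le\tau_r$. We must find a surviving path in each of $\mathrm{Low}_r(x,y;\tau_1)$, $\mathrm{High}_r(x,y;\tau_r)$ and $R_r(x,y)$. Put $a^*=a(\tau_r)$.

**Case 1:** $a^*<\tau_1$. By the maximality of $a^*$, both $b(\tau_1)$ and $b(a^*+1)$ exceed $\tau_r$. Also $a^*+1\le\tau_1$. By Lemma 1(c), both $W_{\tau_1}$ and $W_{a^*+1}$ contain a surviving path. Each of the three sets contains one of these two.

**Case 2:** $a^*\ge\tau_1$. For $\tau_1\le a\le a^*$ we have $b(a)\le\tau_r$. By Lemma 1(b), the edge $z_a=z_a(p)$ has a level $\ell_a\in[\tau_1,\tau_r]$ that is nondecreasing in $a$. This edge lies on $p$, so it is not faulty. Define

$$n(a)=\min\big(r-1,\ |\{j:\tau_j\le\ell_a\}|\big).$$

Then $n(a)$ is nondecreasing, $1\le n(a)\le r-1$, and

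$$\tau_j<\ell_a\ \Rightarrow\ j\le n(a),\qquad\quad\tau_j>\ell_a\ \Rightarrow\ j>n(a).\tag{9}$$

The first implication uses $\ell_a\le\tau_r$, which excludes $j=r$.

Write $z_a=(u,v)$ and $i=n(a)$. By (9), the faults in $D(x,u)$ are among $f_1,\dots,f_i$, and those in $D(v,y)$ are among $f_{i+1},\dots,f_r$. Both subgraphs contain a surviving path, namely the corresponding part of $p$.

First take $a=\tau_1$. Either $D(x,u)$ has fewer than $i$ faults, or their lowest level is $\tau_1$. By induction, $\mathrm{Low}_i(x,u;\tau_1)$ and $R_{r-i}(v,y)$ contain surviving paths. Therefore

$$\Phi_{n(\tau_1)}(\tau_1)\text{ contains a surviving path.}\tag{10}$$

Next take $a=a^*$. Either $D(v,y)$ has fewer than $r-i$ faults, or their highest level is $\tau_r$. In the same way,

$$\Psi_{n(a^*)}(\tau_r)\text{ contains a surviving path.}\tag{11}$$

By (3)–(5), this proves (b) and (c), and it proves (a) for even $r$.

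Let $r$ be odd. If $n(\tau_1)$ is even, then (6) contains the set in (10). If $n(a^*)$ is odd, then (6) contains the set in (11).

In the remaining case $n(\tau_1)$ is odd and $n(a^*)$ is even. So for some $a$ with $\tau_1\le a<a^*$, the number $n(a)$ is odd and $n(a+1)$ is even. By monotonicity $n(a)<n(a+1)$, and hence $\ell_a<\ell_{a+1}$. The edges $z_a$ and $z_{a+1}$ therefore divide $p$ into three parts. By (9), the three corresponding subgraphs contain at most

$$i=n(a),\qquad j=n(a+1)-n(a),\qquad l=r-n(a+1)$$

faults. These numbers are positive and odd, and their sum is $r$. By induction, each of the three factors in the corresponding term of $\Theta(a)$ contains a surviving path. So $\Theta(a)$ contains one too. ∎

# Appendix C

**Lemma 3** For $r\ge1$ put $c_r=2\cdot20^{r-1}r!$. In a graded graph $\Gamma$ with $\Lambda\ge1$ edge levels, we have $|R_0|\le1$ and

$$|R_r|\le c_r\Lambda^{\lfloor r/2\rfloor},\qquad|\mathrm{Low}_r|,\ |\mathrm{High}_r|\le c_r\Lambda^{\lfloor(r-1)/2\rfloor}.$$

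These bounds hold even when repeated paths are counted. If $\gamma$ is the exponent of $\Lambda$ in the bound for a set, Survive computes that set in time $(r+2)^{O(r)}\Lambda^{\gamma+1}|E(\Gamma)|$.

**Proof:** We use induction on $r$. The cases $r\le1$ are clear, so let $r\ge2$. Each cut has at most $r$ edges, and therefore

$$|\Phi_i|\le r\,c_ic_{r-i}\,\Lambda^{\lfloor(i-1)/2\rfloor+\lfloor(r-i)/2\rfloor},\qquad|\Psi_i|\le r\,c_ic_{r-i}\,\Lambda^{\lfloor i/2\rfloor+\lfloor(r-i-1)/2\rfloor}.$$

Both exponents are at most $\lfloor(r-1)/2\rfloor$, as (3) and (4) require. The union in (5) multiplies the bound for $\mathrm{Low}_r$ by $\Lambda$, giving the exponent $r/2$.

Let $r$ be odd. The exponent for $\Phi_i$ with $i$ even is $(r-3)/2$. So is the exponent for $\Psi_i$ with $i$ odd, and so is the exponent for every term of $\Theta$. The union over levels in (6) raises it to $(r-1)/2$.

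It thus suffices to check that

$$c_{r-1}+(r+1)+r\sum_{i=1}^{r-1}c_ic_{r-i}+r^2\sum_{\substack{i+j+l=r\\ i,j,l\ge1}}c_ic_jc_l\le c_r.\tag{12}$$

In $\sum_{i=1}^{r-1}i!\,(r-i)!$, the end terms equal $(r-1)!$ and every other term is at most $2(r-2)!$. So this sum is at most $4(r-1)!$. Applying this twice gives $\sum i!\,j!\,l!\le16(r-2)!$. Also $r^2(r-2)!\le2\,r!$. After division by $c_r$, the four terms of (12) are at most

$$\frac1{40},\qquad\frac3{80},\qquad\frac25,\qquad\frac8{25}.$$

Their sum is less than 1.

It remains to bound the time. A call finds $D(x,y)$ and its cut chain in time $O(r\Lambda|E(\Gamma)|)$, by Lemma 1(d). It writes its output in time $O(c_r\Lambda^{\gamma+1})$. Its recursive calls are as follows.

- In (3) and (4), there are $O(r^2)$ calls with smaller index and exponent at most $\gamma$.
- In (5), there are at most $\Lambda$ calls to $\mathrm{Low}_r$, each with exponent $\gamma-1$.
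- In (6), there is one call to $R_{r-1}$, and there are $O(r^4\Lambda)$ calls with smaller index and exponent at most $\gamma-1$.

The index drops at least once in every two levels of recursion. Induction now gives the stated time bound. ∎

# References

[1] J. Zhu, Q. Meng, W. Chen, Y. Wang, Z.-M. Ma. Constructing basis path set by eliminating path dependency. arXiv, July 2020.

[2] J. Zhu, Q. Meng, W. Chen, Z.-M. Ma. Interpreting basis path set in neural networks. arXiv:1910.09402.

[3] Q. Meng, S. Zheng, H. Zhang, W. Chen, Q. Ye, Z.-M. Ma, N. Yu, T.-Y. Liu. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. ICLR 2019.

[4] S. Marcotte, G. Peyré, R. Gribonval. Intrinsic training dynamics of deep neural networks. arXiv, 2025.

[5] M. Verbockhaven. Rank and computation of the pathlifting Jacobian of a DAG ReLU network. arXiv:2609.18682.

[6] T. J. McCabe. A complexity measure. IEEE Transactions on Software Engineering, 1976.

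[7] J. Poole. A method to determine a basis set of paths to perform program testing. NISTIR 5737, 1995.

[8] S. Tati, S. Silvestri, T. He, T. La Porta. Robust network tomography in the presence of failures. ICDCS 2014.

[9] M. Bentert, F. V. Fomin, P. A. Golovach, L. Morelle. Fault-tolerant matroid bases. ESA 2025.

[10] M. Kundu, S. Nandi, S. Saurabh. When elements fail: Weighted fault-tolerant matroid bases. arXiv:2611.16333.

[11] M. Ahi, K. Choudhary, S. Pande, Pushpraj, L. Saggi. Maximum-flow and minimum-cut sensitivity oracles for directed graphs. arXiv:2512.00153.

[12] B. Bollobás. On generalized graphs. Acta Mathematica Academiae Scientiarum Hungaricae, 1965.

[13] O. Weimann, R. Yuster. Replacement paths and distance sensitivity oracles via fast matrix multiplication. ACM Transactions on Algorithms, 2013.

[14] Karthik C. S., M. Parter. Deterministic replacement path covering. arXiv:2008.05421.

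[15] D. Bilò, K. Choudhary, S. Cohen, M. Schirneck. Near-optimal replacement path coverings. arXiv:2608.07124.

[16] D. M. Topkis. Minimizing a submodular function on a lattice. Operations Research, 1978.
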